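# The Curse of Dimensionality in Model-Based Estimation of Finite Population Totals over Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural networks have been proposed as a way around the curse of dimensionality in model-based estimation of a finite population total. This paper asks how large a survey must be before the mean squared error claimed for them can be guaranteed, conditionally on the sample, by any method. The auxiliary vectors are uniform on a $d$-dimensional cube, and the regression function is a one-hidden-layer network with bounded total output weight. For population sizes $d^2\le N\le d^d$, the minimax excess error over all samples and all estimators is determined up to constant factors. For arbitrary sequences $(N,d)$, the claimed error is attainable if and only if $N^{1/d}/(\sqrt d\log 2d)\to\infty$. The required sample size is therefore super-exponential in $d$, and neither stratification nor purposive balancing lowers it. A linear estimator on a simple random sample attains the optimal order. The main step is a lower bound, sharp in both $N$ and $d$, for the weighted halfspace discrepancy of a random point set.

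**Keywords**

Neural Networks, Balanced Samples, Minimax Estimation, Halfspace Discrepancy

## 1. Introduction

A population $U=\{1,\dots,N\}$ carries known auxiliary vectors $x_i\in\mathbb R^d$ and survey values $y_i=m(x_i)+\varepsilon_i$, with error variance $\sigma^2$. The total $T=\sum_Uy_i$ is to be estimated from a sample $s$ of size $n$. Write $r=U\setminus s$.

Were, Orwa and Otieno [1] predict the values on $r$ by a network from White's sieve [2], motivated by Barron's dimension-independent approximation rate [3]. They specify that inference refers to the model and not to the design. Their Equation (35) assigns to a very wide network a mean squared error which, on the scale of the total, is

$$V_0=\sigma^2N(N-n)/n. \tag{1}$$

This is the Godambe–Joshi bound [4]. They also suggest that stratification should improve efficiency. This raises a question. Suppose that $m$ really is a network. How large must the survey be before some sample and some estimator guarantee (1) under the model?

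Protection against a family of regression functions by balancing the sample goes back to Royall and Herson [5], and the connection between minimax and linear estimation over convex classes is developed by Donoho [6]. Robins and Ritov [7] showed that ignoring randomisation incurs a curse of dimensionality when the regression function is unrestricted. Their argument does not cover networks of bounded weight, which can be learned from polynomially many observations. For such learnable classes, An, Dagdoug, Haziza and Tillé [8] attain (1) by cross-fitting, with $d$ fixed and the error averaged over the design.

Balancing a sample on all neurons is a halfspace discrepancy problem. For fixed $d$, the worst-case discrepancy of $N$ points has order $N^{1/2-1/(2d)}$, by Alexander [9] and Matoušek [10], and the related widths of network classes were found by Siegel and Xu [11]. Our question turns on the dependence on $d$ that these orders suppress. Dimension-explicit results are available for $L^2$ widths [12] and $L^2$ cap discrepancy [13], but here the worst neuron matters. The closest result known to us is that of Bubeck, Eldan, Lee and Mikulincer [14]. They fit arbitrary labels approximately on polynomially many points, using ReLU networks whose weight is optimal up to logarithms. We need an exact fit, up to $d^d$ points, and no logarithmic loss.

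Put

$$\ell=\min(d,\log N),\qquad \tau=N^{1/d}\sqrt{\frac{\ell}{\log(ed/\ell)}},\qquad B_{N,d}=\frac{d\log(2\tau)}{\tau}. \tag{2}$$

We prove that the best possible guarantee is $V_0\{1+\Theta(B_{N,d})\}$ for $d^2\le N\le d^d$ (Theorem 3.7). We then deduce a necessary and sufficient condition for attaining (1), which places the threshold at $n=d^{(1/2+o(1))d}$ (Theorem 3.8).

The lower bound borrows two devices: Riesz products, introduced into discrepancy theory by Halász [15], and the PAC-Bayesian margin argument of Langford, Seeger and Megiddo [16]. A covering argument then handles all samples and all real weights at once. Random points were also recently used by Wei [17] to obtain a sharp discrepancy bound for planar rectangles.

## 2. Model-Based Estimation of Totals over Neural Networks

Let $\psi$ be the logistic function. Neurons with zero weights may be added to any network, so the union over $H$ of the sieves $O(H,\Delta)$ of [1] is

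$$O(\Delta)=\Big\{v_0+\sum_{h=1}^Hv_h\psi(w_{0h}+w_h\cdot x):\ H\ge1,\ \sum_{h=0}^H|v_h|\le\Delta\Big\}.$$

The model-based risk of a sample and an estimator, and its optimal value, are

$$R(s,\hat T)=\sup_{m\in O(\Delta)}E_m\big[(\hat T-T)^2\mid x_1,\dots,x_N,s\big],\qquad R^*=\min_{|s|=n}\inf_{\hat T}R(s,\hat T).$$

Let $P$ be the uniform law on $Q=[-\frac12,\frac12]^d$. Let $\mathcal H$ be the class of halfspace indicators on $Q$, which contains the constant 1. The *imbalance* of weights $a\in\mathbb R^s$ is

$$D(s,a)=\sup_{h\in\mathcal H}\Big|\sum_{i\in s}a_ih(x_i)-\sum_{i\in r}h(x_i)\Big|.$$

To define the proposed estimator, let $\varphi_\xi$, $\xi\in\mathbb N_0^d$, be the orthonormal basis of $L^2(P)$ formed from products of the functions $1$ and $\sqrt2\cos(\pi j(x+\frac12))$. For a cut-off $t\ge1$ put

$$\Pi(x,x')=\sum_{0<|\xi|<t}\varphi_\xi(x)\varphi_\xi(x'),$$

and write $\Pi$ also for the corresponding projection. Set $e_i=(N-n)/n$ on $s$ and $e_i=-1$ on $r$. Split $s$ at random into nearly equal parts $s_1,s_2$, and let $U_1=s_2\cup r$ and $U_2=s_1$. Define

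$$S_j(x)=\sum_{i\in U_j}e_i\Pi(x_i,x),\qquad a_i=e_i-\frac{S_j(x_i)}{|s_j|}\quad(i\in s_j),\qquad \hat T_t=\sum_{i\in s}(1+a_i)y_i. \tag{3}$$

**Notes on the Criterion**

1) The infimum in $R^*$ covers every estimator, including that of [1] with any width and any training method.

2) The minimum covers every sample that a stratified, balanced or purposive design could select.

3) The least favourable $m$ may depend on the population and the sample, and may have many neurons. The consistency statement in [1] keeps $m$ and $d$ fixed and is not contradicted here.

## 3. Theoretical Properties

### 3.1. Assumptions

A1) The errors are independent $N(0,\sigma^2)$ variables, independent of the auxiliary vectors and the sample. Both $\sigma>0$ and $\Delta>0$ are fixed.

A2) The $x_i$ are independent with law $P$. The dimension may vary with $N$.

A3) $N\to\infty$ and $n/N\to\pi_0\in(0,1)$.

Constants $c,C$ never depend on $N$ or $d$. "With high probability" means with probability tending to one. We write $PF=\int F\,dP$ and $\|\cdot\|_2$ for the $L^2(P)$ norm. The following published facts are used.

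**(F1)** If $X\sim P$ and $w\ne0$, then $w\cdot X$ has density at most $\sqrt2/|w|$ [18].

**(F2)** For $0<\epsilon\le1$, the class $\mathcal H$ has an $\epsilon$-net of log-size at most $Cd\log(2/\epsilon)$ in $L^2$ of any probability measure. For the empirical measure $P_n$ of $n$ independent points and any $S\in L^2(P)$,

$$E\sup_{h\in\mathcal H}|(P_n-P)(hS)|\le C\sqrt{d/n}\,\|S\|_2$$

([19], Theorems 2.6.4 and 2.14.1). Moreover, by [20], Corollary 5.1,

$$E\sup_{\|h-h'\|_2\le\epsilon}n|(P_n-P)(h-h')|\le C\epsilon\sqrt{nd\log(2/\epsilon)}+Cd\log(2/\epsilon).$$

**(F3)** For at most $e^y$ functions $F$, where $y\ge1$, each with variance at most $\epsilon^2$ and $|F|\le b$, one has $E\max n|(P_n-P)F|\le C(\epsilon\sqrt{ny}+by)$ ([19], Lemmas 2.2.9 and 2.2.10).

The first theorem is a standard reduction of risk to imbalance, in the spirit of [5] and [6].

**Theorem 3.1.** *For every population and every $s$ of size $n$, the estimator $\sum_s(1+a_i)y_i$ has risk at most $\sigma^2(|a|^2+N-n)+\Delta^2D(s,a)^2$. Every estimator satisfies*

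$$R(s,\hat T)\ge V_0+\tfrac14\Delta^2\inf_aD(s,a)^2-C.$$

*Proof.* A logistic neuron is a mixture of halfspace indicators, so the bias of the linear estimator is at most $\Delta D(s,a)$. This gives the first claim.

Let $\mathcal K\subset\mathbb R^N$ be the absolutely convex hull of the vectors $(h(x_i))_{i\in U}$, $h\in\mathcal H$. Each point of $\Delta\mathcal K$ is a limit of value vectors of networks in $O(\Delta)$. By Fatou's lemma the mean squared error is lower semicontinuous in the mean vector, so all of $\Delta\mathcal K$ may be used in a lower bound.

Put $D=\inf_aD(s,a)$. By the minimax theorem, some $g\in\mathcal K$ vanishes on $s$ and has $\sum_rg_i=D$. Take $m(x_i)=\vartheta\pm\Delta g_i/2$, where the sign is fair and $\vartheta$ independently has the cosine-squared prior on $[-\Delta/2,\Delta/2]$. This prior has Fisher information $4\pi^2/\Delta^2$. The sign and the errors on $r$ are independent of $(\vartheta,y_s)$. The van Trees inequality [21] therefore bounds the Bayes risk below by

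$$\frac{(N-n)^2}{n/\sigma^2+4\pi^2/\Delta^2}+\frac{\Delta^2D^2}{4}+(N-n)\sigma^2\ \ge\ V_0+\frac{\Delta^2D^2}{4}-C.\qquad\blacksquare$$

### 3.2. Attainable Balance

Put $L=d\log(2t)$ and $M=\#\{\xi\in\mathbb Z^d:|\xi|<t\}$. For every $\lambda>0$ we have $M\le e^{\lambda t^2}(\sum_{j\in\mathbb Z}e^{-\lambda j^2})^d$. The choices $\lambda=\log(ed/t^2)$ and $\lambda=d/t^2$ give

$$\log M\le3t^2\log(ed/t^2)\quad(t^2\le d),\qquad M\le(9t/\sqrt d)^d\quad(t^2\ge d). \tag{4}$$

**Theorem 3.2.** *Let $s$ be a simple random sample and suppose that $MLt\le N$. Then the weights (3) satisfy $D(s,a)^2=O_P(NL/t)$, and $R(s,\hat T_t)\le V_0\{1+O_P(L/t)\}$.*

*Proof.* Let $h=1\{w\cdot x>b\}$ with $|w|=1$, and let $F$ be the ramp $\min(1,t(w\cdot x-b)_+)$. By (F1), $\|h-F\|_2^2\le\sqrt2/t$ and $P|\nabla F|^2\le\sqrt2\,t$. Integration by parts and Bessel's inequality give $\sum_\xi\pi^2|\xi|^2(PF\varphi_\xi)^2\le P|\nabla F|^2$. Hence

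$$\|h-Ph-\Pi h\|_2^2\le C/t. \tag{5}$$

Also $\Pi(x,x)\le M$, so $\|\Pi F\|_\infty\le\sqrt M\|F\|_2$ for every $F$.

Condition on $s_1$ and $s_2$, which are independent of the auxiliary vectors. Let $P_j$ be the empirical measure on $s_j$, and put $\nu(F)=\sum_Ue_i\{F(x_i)-PF\}$. Since $\sum_Ue_i=0$ and $P(hS_j)=\sum_{U_j}e_i\Pi h(x_i)$,

$$\sum_sa_ih(x_i)-\sum_rh(x_i)=\nu(h-\Pi h)-\sum_{j=1}^2(P_j-P)(hS_j). \tag{6}$$

The function $S_j$ is independent of $P_j$, with $PS_j=0$ and $E\|S_j\|_2^2\le CNM$. By (F2), the last sum in (6) is $O_P(\sqrt{dM})$ uniformly in $h$.

Let $h_k$ be a nearest point to $h$ in a $2^{-k}t^{-1/2}$-net of log-size at most $C(k+1)L$. Then

$$\nu(h-\Pi h)=\nu(h_0-\Pi h_0)+\nu(h-h_0)-\sum_{k\ge1}\nu\big(\Pi(h_k-h_{k-1})\big).$$

Treat the parts of $\nu$ on $s$ and on $r$ separately. Apply (5) and (F3) to the first term, (F2) to the second, and (F3) to each term of the series. This gives

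$$E\sup_h|\nu(h-\Pi h)|\le C\big(\sqrt{NL/t}+L\sqrt M\big)\le C\sqrt{NL/t},$$

which proves the bound on $D(s,a)$. Finally,

$$|a|^2-\frac{(N-n)^2}{n}=\sum_{j=1}^2\Big\{\frac{P_jS_j^2}{|s_j|}-2\,\frac{N-n}{n}P_jS_j\Big\}=O_P(M),$$

because $E(P_jS_j)^2=E\|S_j\|_2^2/|s_j|\le CM$. Theorem 3.1 completes the proof. $\blacksquare$

### 3.3. Unavoidable Imbalance

Throughout this subsection $d\to\infty$ and $d^2\le N\le d^d$, so that $\tau\ge1$ eventually. Let $C_0$ be a large absolute constant, and let $\delta>0$ be small in terms of $C_0$. Put

$$t=\begin{cases}C_0\sqrt d\,N^{1/d},&\log N>\delta d\quad\text{(Case I)},\\ C_0\tau,&\log N\le\delta d\quad\text{(Case II)},\end{cases}\qquad K=\frac t{\sqrt d}.$$

Then $t\ge C_0$ and $t\asymp\tau$. The constants $c_1,c_2,C_1,\theta_0$ below are absolute and are fixed before $C_0$.

**Test functions.** Draw $u=(w,b,\epsilon)$ with independent components: each $w_l$ is uniform on $\{K\le|w_l|\le2K\}$, $b$ is uniform on $[-3t,3t]$, and $\epsilon$ is a fair sign. Call this law $\mu_0$. Note that $t\le|w|\le2t$.

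Fix a smooth even probability density $\chi$ supported on $\{1\le|\lambda|\le2\}$, and put $\phi(z)=\int\chi(\lambda)e^{i\lambda z}d\lambda$. Fix also a smooth even $\chi_0\ge0$, supported on $[-\frac12,\frac12]$ and equal to 1 on $[-\frac14,\frac14]$. With $k=\lfloor c_1t^2\rfloor$, define

$$\chi_u(\lambda)=\chi(\lambda)e^{i\lambda b}-\zeta_u(\lambda),\qquad \zeta_u(\lambda)=\chi_0(\lambda)\,p_u(\lambda)\,e^{\lambda^2|w|^2/24},$$

where $p_u$ is the unique polynomial of degree below $k$ for which

$$\int\chi_u(\lambda)\,e^{-\lambda^2|w|^2/24}\lambda^j\,d\lambda=0\qquad(0\le j<k). \tag{7}$$

Uniqueness gives $\chi_u(-\lambda)=\overline{\chi_u(\lambda)}$.

Expansion in Legendre polynomials shows that $\sup_{[-2,2]}(|p|+|p'|)\le C^k\|p\|_{L^2(\chi_0)}$ when $\deg p<k$. Testing (7) against $\overline{p_u}$ then gives $\|p_u\|_{L^2(\chi_0)}\le C^ke^{-|w|^2/24}$. Hence $\|\zeta_u\|_{C^1}\le C^{2k+1}|w|^2e^{-|w|^2/32}$. For $c_1$ small and $C_0$ large, it follows that both $\int|\zeta_u|$ and the total variation of $z\mapsto\int\zeta_u(\lambda)e^{i\lambda z}d\lambda$ are at most $e^{-t^2/64}$. The bound on the variation uses the Cauchy–Schwarz inequality and Plancherel's theorem.

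Define the real functions

$$\phi_u(x)=\int\chi_u(\lambda)e^{i\lambda w\cdot x}d\lambda,\qquad f_u=\frac\epsilon3(\phi_u-P\phi_u).$$

Thus $\phi_u(x)$ is within $e^{-t^2/64}$ of $\phi(w\cdot x+b)$, and $|f_u|\le1$, $Pf_u=0$. The ridge profile of $f_u$ has bounded total variation, so

$$\Big|\sum_sa_if_u(x_i)-\sum_rf_u(x_i)\Big|\le C\,D(s,a). \tag{8}$$

Let $G=P(f_uf_{u'})$, and let $\bar v(x)=\int f_u(x)^2d\mu_0$. For some $C_1\ge1$, and all $u,u'$ and $x\in Q$,

$$|G|\le\frac{C_1}t,\qquad\frac1{288t}\le\bar v(x)\le\frac{C_1}t. \tag{9}$$

Indeed, (F1) gives $|P\phi_u|\le C/t$ and $P\phi_u^2\le C/t$, and integration over $b$ gives the upper bound on $\bar v$. For the lower bound, $E(w\cdot x)^2\le t^2$, so $|w\cdot x|\le2t$ with probability at least $3/4$. Given this, $|w\cdot x+b|\le\frac12$ with probability $1/(6t)$. In that event $\phi(w\cdot x+b)\ge\cos1$, and so $|f_u(x)|\ge1/6$.

Finally, set

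$$q=\frac{d\log t}{20C_1},\qquad\kappa=qt,\qquad\beta=\sqrt{\frac\kappa N},\qquad\gamma=\frac\beta{1200t},\qquad\rho=\frac{4C_1}t.$$

In Case I, $N$ is at least exponential in $d$ while $q$, $t$ and $\log N$ are polynomial. In Case II, $t\le C\sqrt{\log N}$ and $d\le\sqrt N$. In both cases, therefore,

$$q\to\infty,\qquad qt^5\log^2N=o(N),\qquad N\gamma\asymp\sqrt{Nq/t}\asymp\sqrt{NB_{N,d}}. \tag{10}$$

**Lemma 3.3.** *For independent $u,u'\sim\mu_0$ and large $d$, $E[\kappa G\sinh(\kappa G)]\le1/N$.*

*Proof.* The characteristic function of $P$ is $\hat P(\xi)=\prod_l\varsigma(\xi_l)$, where $\varsigma(y)=\sin(y/2)/(y/2)$. Put $I(\xi)=\int\chi_u(\lambda)\hat P(\lambda w+\xi)d\lambda$. Then

$$|G|\le\frac19\int|\chi_{u'}(\lambda')|\big(|I(\lambda'w')|+|I(0)|\big)d\lambda',\qquad\int|\chi_{u'}|\le\frac32. \tag{11}$$

*Moments.* Since $\varsigma(y)^2\le(1+y^2/12)^{-1}$, we have $|\varsigma(y)|^p\le(1+py^2/24)^{-1}$ for $p\ge2$. For $|\lambda|\ge1$, the density of $\lambda w_l+\xi_l$ is at most $1/(2K)$. With $y_0^2=pK^2/24$, rearrangement gives

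$$E|\varsigma(\lambda w_l+\xi_l)|^p\le\frac{\arctan y_0}{y_0}\le(1+c_2pK^2)^{-1/2}$$

for some $0<c_2\le1/32$. By Minkowski's inequality, the $L^p(\mu_0)$ norm of $I(\xi)$ is at most $(1+c_2pK^2)^{-d/(2p)}+e^{-t^2/64}$. The second term does not exceed the first. Conditioning on $u'$ in (11) gives

$$E|G|^p\le(1+c_2pK^2)^{-d/2}. \tag{12}$$

*Large correlations.* Taking $p=d/20$ gives $\Pr(|G|>t^{-2})\le t^{-0.8d}$ for large $C_0$. By (9), $\kappa G\sinh\kappa G\le e^{2C_1q}=t^{0.1d}$. Since $N\le d^d$, we have $t^{0.7}\ge2N^{1/d}$ in both cases. The event $|G|>t^{-2}$ therefore contributes at most $2^{-d}/N$. Assume from now on that $|G|\le t^{-2}$.

*Case I.* Use $y\sinh y\le y^2e^{|y|}$ and (12) with $p=2$. The remaining contribution is at most

$$\kappa^2e^{q/t}(2c_2K^2)^{-d/2}=e^{o(d)}(2c_2C_0^2)^{-d/2}N^{-1}=o(1/N).$$

*Case II.* Put $\theta=\max(|w\cdot w'|/t^2,\sqrt K)$, and suppose first that $\theta\le1/6$. Let $\xi=\lambda'w'$ with $\lambda'\in[-2,2]$. For complex $|\lambda|\le1/\theta$, we have $|\lambda w_l+\xi_l|\le6\sqrt K\le1$. On the unit disc, $\log\varsigma(y)=-y^2/24+O(|y|^4)$. Hence the entire function

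$$F(\lambda)=e^{\lambda^2|w|^2/24}\hat P(\lambda w+\xi)$$

has modulus at most $e^{Ct^2}$ for $|\lambda|\le1/\theta$, with $C$ absolute. By (7), its Taylor polynomial of degree $k-1$ contributes nothing to $I(\xi)$. Cauchy's estimate and (11) give $|G|\le(2\theta)^ke^{Ct^2}$. Thus, for some absolute $\theta_0\le1/6$,

$$|G|\le\theta^{k/2}\quad\text{whenever }\theta\le\theta_0. \tag{13}$$

For large $C_0$ it follows that $2\kappa|G|\le d\theta^2/64$ for every value of $\theta$. Use (13) if $\theta\le\theta_0$, and $|G|\le t^{-2}$ otherwise.

Hoeffding's inequality gives $\Pr(|w\cdot w'|>yt^2)\le2e^{-dy^2/32}$. The event $\theta>\sqrt K$ therefore contributes at most

$$E\big[e^{d\theta^2/64};\ \theta>\sqrt K\big]\le4e^{-dK/64}.$$

For small $\delta$ we have $K^2\le\ell/(ed)$ and $\sqrt K\le\theta_0$. Consequently

$$dK=t^2/K\ge t^2\log(1/K)\ge\tfrac12C_0^2\log N.$$

For large $C_0$ this gives $e^{-dK/64}\le N^{-2}$. On the event $\theta=\sqrt K$ it also gives $|G|\le K^{k/4}\le N^{-2}$. As $\kappa\le N$, both events contribute $O(N^{-2})$. $\blacksquare$

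For a probability measure $\mu$ on the parameters $u$, put $g_\mu=\int f_u\,d\mu$ and $v_\mu=\int f_u^2\,d\mu$. Call $\mu$ *admissible* if

$$\mathrm{KL}(\mu\|\mu_0)\le(C_1+3)q,\qquad Pg_\mu^2\le\gamma^2/q,\qquad P(v_\mu>\rho)\le qt^2/N. \tag{14}$$

Let $\mathcal G$ be the set of all $g_\mu$ with $\mu$ admissible. This class does not depend on the population. Its members are much smaller than $\gamma$ on most of the cube. The next lemma shows that one of them nevertheless exceeds $\gamma$ on average over every large part of the population. Fix $\alpha\in(0,1)$.

**Lemma 3.4.** *With high probability, some $g\in\mathcal G$ satisfies $\sum_rg(x_i)>|r|\gamma$ for all $r\subset U$ with $|r|\ge\alpha N$.*

*Proof.* By (10), $\beta<1$ eventually. Form the Riesz product $\mathcal L(u)=\prod_{i\in U}(1+\beta f_u(x_i))$, and set

$$Z=\int\mathcal L\,d\mu_0,\qquad\tilde g=\int f_u\mathcal L\,d\mu_0,\qquad\tilde v=\int f_u^2\mathcal L\,d\mu_0.$$

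Over the population, $E\mathcal L(u)=1$ and $E\mathcal L(u)\mathcal L(u')=(1+\beta^2G)^N$. Changing the sign $\epsilon'$ negates $G$ and leaves $f_{u'}^2$ unchanged. The even part of $(1+\beta^2G)^N$ lies between 1 and $\cosh\kappa G$, and $G$ times its odd part is at most $G\sinh\kappa G$. Since $\cosh y-1\le y\sinh y$, Lemma 3.3 gives

$$E(Z-1)^2\le\frac1N,\qquad E\{\tilde v(x)-\bar v(x)\}^2\le\frac1N,\qquad E\,P\tilde g^2\le\frac1{N\kappa}=\Big(\frac{1200\gamma}q\Big)^2. \tag{15}$$

Also $E\int\mathcal L^2d\mu_0\le e^{C_1q}$, by (9).

Let $d\mu=Z^{-1}\mathcal L\,d\mu_0$. With high probability $\frac12\le Z\le2$, and Markov's inequality then gives all three conditions in (14). For the first, use $\mathrm{KL}(\mu\|\mu_0)\le\log\int(\mathcal L/Z)^2d\mu_0$. For the third, note that $v_\mu>\rho$ implies $\tilde v-\bar v>C_1/t$.

The bounds (15) also hold when the $i$th factor of $\mathcal L$ is omitted. Denote the resulting functions by $\tilde g_{-i}$ and $\tilde v_{-i}$. They are independent of $x_i$, and

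$$\tilde g(x_i)=\tilde g_{-i}(x_i)+\beta\tilde v_{-i}(x_i).$$

Hence $E|\tilde g(x_i)-\beta\bar v(x_i)|\le1200\gamma/q+\beta/\sqrt N=o(\gamma)$. By (9), $\beta\bar v\ge4\gamma$. Thus $\sum_r\tilde g(x_i)\ge4|r|\gamma-o_P(N\gamma)$ uniformly in $r$, and $g=\tilde g/Z$ has the required property. $\blacksquare$

**Lemma 3.5.** *There is a constant $\Lambda$, depending only on $\alpha$, such that with high probability*

$$\sup_{g\in\mathcal G}\sum_{i\in U}\big(|g(x_i)|-\Lambda\gamma\big)_+\le\alpha N\gamma/8.$$

*Proof.* Fix an integer $J$ and a measurable family of sets $A_{\mathbf u}\subset Q$ indexed by $\mathbf u=(u_1,\dots,u_J)$. The variable $Y(\mathbf u)=\sum_i1\{x_i\in A_{\mathbf u}\}-2NP(A_{\mathbf u})$ satisfies $Ee^{Y(\mathbf u)}\le1$. So $\int e^Yd\mu_0^{\otimes J}\le N$ with probability at least $1-1/N$. On this event the entropy inequality gives $\int Yd\mu^{\otimes J}\le J\,\mathrm{KL}(\mu\|\mu_0)+\log N$ for every $\mu$. Writing $\pi_\mu(x)=\mu^{\otimes J}\{\mathbf u:x\in A_{\mathbf u}\}$, we obtain for all admissible $\mu$

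$$\#\{i:\pi_\mu(x_i)\ge\tfrac12\}\le4N\,P\pi_\mu+CJq+2\log N. \tag{16}$$

We apply (16) to $O(\log N)$ families, so all the applications hold together with high probability.

First take $J=\lceil3\rho^{-1}\log N\rceil$ and $A_{\mathbf u}=\{J^{-1}\sum_lf_{u_l}^2>2\rho\}$. Chernoff's bounds give $\pi_\mu\le1/N$ where $v_\mu\le\rho$, and $\pi_\mu\ge\frac12$ where $v_\mu>4\rho$. By (14) and (16),

$$\#\{i:v_\mu(x_i)>4\rho\}\le Cqt^2\log N. \tag{17}$$

Next let $\lambda_j=2^j\gamma$, and let $j_1$ be the largest $j$ with $\lambda_j\le\rho$. Then $j_1\to\infty$ and $j_1=O(\log N)$. For $1\le j\le j_1$ take

$$J=\lceil300j\rho/\lambda_j^2\rceil,\qquad A_{\mathbf u}=\Big\{\Big|J^{-1}\sum_lf_{u_l}\Big|>\lambda_j/2\Big\}.$$

Where $v_\mu\le4\rho$, Bernstein's inequality shows that $J^{-1}\sum_lf_{u_l}$ deviates from $g_\mu$ by at least $\lambda_j/4$ with probability at most $2e^{-9j/4}\le4^{-j}$. So $\pi_\mu\ge\frac12$ where $v_\mu\le4\rho$ and $|g_\mu|>\lambda_j$. Moreover,

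$$P\pi_\mu\le P(|g_\mu|>\lambda_j/4)+P(v_\mu>\rho)+4^{-j}\le C4^{-j}+qt^2/N.$$

Since $q\rho/\gamma^2\le CN$, we have $Jq\le q+Cj4^{-j}N$. Thus (16) and (17) yield

$$n_j:=\#\{i:|g_\mu(x_i)|>\lambda_j\}\le C\big(j4^{-j}N+qt^2\log N\big).$$

At the top level $4^{-j_1}N\le Cqt$, so $n_{j_1}\le Cqt^2\log N$. With $\Lambda=2^{j_0}$, and using $|g_\mu|\le1$,

$$\sum_i\big(|g_\mu(x_i)|-\Lambda\gamma\big)_+\le\sum_{j_0\le j<j_1}\lambda_jn_j+n_{j_1}\le CN\gamma\sum_{j\ge j_0}j2^{-j}+Cqt^2\log N.$$

The last term is $o(N\gamma)$ by (10). It remains to choose $j_0$ large. $\blacksquare$

**Theorem 3.6.** *Assume A2, let $d\to\infty$ with $d^2\le N\le d^d$, and fix $\alpha\in(0,1)$. There is $c>0$ such that, with high probability,*

$$D(s,a)\ge c\sqrt{NB_{N,d}}$$

*simultaneously for all $s\subset U$ with $|s|\le(1-\alpha)N$ and all $a\in\mathbb R^s$.*

*Proof.* For a signed measure $\nu$, define the seminorm $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu g|$. For $z\in Q^{n'}$, put $\nu_z=\sum_i\delta_{z_i}$. Call $z$ *regular* if

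$$\sup_{g\in\mathcal G}\nu_zg>n'\gamma\qquad\text{and}\qquad\sup_{g\in\mathcal G}\nu_z(|g|-\Lambda\gamma)_+\le n'\gamma/8.$$

The class $\mathcal G$ is equicontinuous, so regularity is a Borel condition. By Lemmas 3.4 and 3.5, with high probability $x_r=(x_i)_{i\in r}$ is regular for every $r$ with $|r|\ge\alpha N$.

Fix $s$, put $n'=|r|\ge\alpha N$, and condition on $x_s$. Let $W$ be the span of $\{\delta_{x_i}:i\in s\}$. Let $\mathcal B$ be the set of regular $z\in Q^{n'}$ for which $\nu_z$ is at distance less than $n'\gamma/8$ from $W$. We bound $P^{\otimes n'}(\mathcal B)$.

A regular $z$ has $\|\nu_z\|_{\mathcal G}\le(\Lambda+\frac18)n'\gamma$. The relevant elements of $W$ therefore lie in a ball of radius $(\Lambda+1)n'\gamma$. Since $\dim W\le N$, the volume bound covers this ball by $(16\Lambda+17)^N$ balls of radius $n'\gamma/8$. Hence $\mathcal B$ splits into at most that many classes, within each of which $\|\nu_z-\nu_{z'}\|_{\mathcal G}\le n'\gamma/2$.

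In a given class, fix one member $z$ and a function $g\in\mathcal G$ with $\nu_zg>n'\gamma$. Put $A=\{|g|>\gamma/8\}$, so that $P(A)\le64/q$ by (14). Every $z'$ in the class has $\nu_{z'}g\ge n'\gamma/2$. On the other hand,

$$|g|\le\gamma/8+\Lambda\gamma1_A+(|g|-\Lambda\gamma)_+.$$

As $z'$ is regular, at least $n'/(4\Lambda)$ of its points lie in $A$. For large $d$, the set of configurations with this property has probability at most $2^N(64/q)^{\alpha N/(4\Lambda)}$.

Now sum over the classes and over the at most $2^N$ samples. The probability that $x_r\in\mathcal B$ for some $s$ is at most

$$\Big\{4(16\Lambda+17)(64/q)^{\alpha/(4\Lambda)}\Big\}^N,$$

which tends to zero because $q\to\infty$. With high probability, therefore,

$$\Big\|\nu_{x_r}-\sum_sa_i\delta_{x_i}\Big\|_{\mathcal G}\ge\alpha N\gamma/8$$

for all $s$ and $a$ in question. The theorem follows from (8) and (10). $\blacksquare$

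### 3.4. Mean Squared Error

**Theorem 3.7.** *Assume A1–A3 and $d^2\le N\le d^d$. There is $c>0$ such that, with high probability,*

$$R^*\ge V_0(1+cB_{N,d}).$$

*For a simple random sample and a suitable $t\asymp\tau$,*

$$R(s,\hat T_t)\le V_0\{1+O_P(B_{N,d})\}.$$

*Proof.* The assumptions force $d\to\infty$ and $NB_{N,d}\to\infty$, and $V_0\asymp N$. The lower bound follows from Theorems 3.1 and 3.6 with $\alpha=(1-\pi_0)/2$.

For the upper bound, by Theorem 3.2 it suffices to find $t\asymp\tau$ with $t\ge1$ and $MLt\le N$. If $N^{1/d}\ge18$, take $t=\tau/18$. Then (4) gives $M\le2^{-d}N$, while $Lt$ is polynomial in $d$.

Otherwise take $t^2=\max\{1,\ c'\ell/\log(ed/\ell)\}$ with $c'$ small. Then $M\le N^{1/4}$, by (4) when $t>1$ and because $M=1$ when $t=1$. Also $Lt\le2\sqrt N\log N$. In both cases $MLt\le N$ eventually. $\blacksquare$

**Theorem 3.8.** *Assume A1–A3, with no restriction on $d$. Then $R^*/V_0\to1$ in probability if and only if*

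$$\omega:=\frac{N^{1/d}}{\sqrt d\,\log(2d)}\longrightarrow\infty.$$

*When this holds, the limit is attained by the estimator (3) on a simple random sample.*

*Proof.* Suppose that $\omega\to\infty$, and take $t=\omega^{1/4}d\log(2d)$. By (4), $M\le(9\omega^{-3/4})^dN$. Also $Lt\le2dt^2\le(C\omega^{1/2})^d$. So $MLt\le N$ eventually, and $L/t\to0$. Theorems 3.1 and 3.2 give the conclusion.

Otherwise, pass to a subsequence on which $\omega$ is bounded. Along it $d\to\infty$, and $N\le d^d$ eventually. If $N\ge e^d$ infinitely often, then $B_{N,d}\ge1/(2\omega)$ for those terms, and Theorem 3.7 keeps $R^*/V_0$ away from 1.

If instead $N<e^d$ eventually, apply Theorem 3.6 to the first $d'=\lfloor\log N\rfloor$ coordinates. Restricting the halfspaces can only decrease $D(s,a)$, and $B_{N,d'}\to\infty$. Theorem 3.1 then gives $R^*/V_0\to\infty$ in probability. $\blacksquare$

## 4. Illustration of the Results

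Table 1 evaluates Theorem 3.7 in several regimes. When $N$ is polynomial in $d$, the optimal order is already attained at $t=1$, where (3) is the expansion estimator $N\bar y_s$. In that regime, all possible uses of the auxiliary information improve the guarantee by at most a constant factor.

**Table 1.** Order of the optimal relative excess error.

| Population size | Order of $R^*/V_0-1$ |
|---|---|
| $N=d^A$, $A\ge2$ fixed | $d$ |
| $N=\exp(d^a)$, $0<a<1$ | $d^{1-a/2}(\log d)^{3/2}$ |
| $N=A^d$, $A>1$ fixed | $\sqrt d\,\log d$ |
| $N=d^{ad}$, $0<a\le1$ | $d^{1/2-a}\log d$ |

Averaging over the design changes the picture, as a standard cross-fitting argument shows (compare [8]). Take $n$ and $N$ even, and halve a simple random sample and its complement at random. This produces two folds. In each fold use the difference estimator, with $\hat m$ fitted by least squares over $\Delta\mathcal K$ on the sample from the other fold.

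The error of this estimator is $\sum_Ue_i\varepsilon_i$, which has variance $V_0$, plus two sampling errors. Each of these has mean square at most $CE\sum_U(\hat m-m)^2(x_i)$, which is $O(N\sqrt{d/n})$ by the usual Rademacher bound for least squares. So when $m$ is fixed before the sample is drawn, $n/d\to\infty$ suffices for (1) on average over samples. The guarantee conditional on the sample requires $n^{1/d}\gg\sqrt d\log d$.

Theorem 3.6 also has a purely geometric consequence. Given a two-colouring of the points, take $s$ to be the smaller colour class and $a_i=1$. For $e^d\le N\le d^d$, with high probability every colouring of $N$ random points in the cube has halfspace discrepancy at least

$$c\,d^{1/4}(\log d)^{1/2}\,N^{1/2-1/(2d)}.$$

This is the order in [9] and [10], with an explicit factor that grows with the dimension.

## 5. Conclusion and Recommendations

Under a network superpopulation with uniform auxiliary vectors, the error (1) can be guaranteed conditionally on the sample exactly when $N^{1/d}/(\sqrt d\log2d)\to\infty$. For $d^2\le N\le d^d$, the unavoidable relative excess has order $B_{N,d}$. Neither nonlinear estimation nor the choice of sample improves this order.

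With many auxiliary variables, a standard error based on (1) should therefore be justified by the randomisation of the design, or by assumptions stronger than a bound on the output weights. The proofs here use the uniform law on the cube and a non-vanishing sampling fraction. The threshold for other auxiliary distributions, and for networks of restricted width, is not settled by them.
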